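# Limits of Dependence Testing in Labeled Graphs When the Alignment Has Seen the Labels or the Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Two labeled graphs are usually compared through a node alignment computed from the same data. Papagiannis, Prabantu, Grama and Szpankowski proposed to validate a supplied alignment by testing for concurrent dependence of structure and labels. We study how far any such test can be improved if it must remain valid when the aligner has seen the labels, or the edges, along with side information on the true correspondence. We use correlated Erdős–Rényi graphs with fixed known density and uniform labels from a fixed alphabet of size $k$.

For fixed label correlation $r\in(0,1)$ and a correct alignment under the alternative, the critical edge correlation is $n^{-1}$ if the aligner sees no data, $n^{-3/4}$ if it may see the labels, and $n^{-1/2}$ if it may see the edges. In the second case the exponent jumps from $3/4$ to $1/2$ when the fraction of correctly aligned nodes falls to $1/(1+(k-1)r)$. For that case we also find the exact asymptotic power of the best test, when $r\to0$ and the edge correlation is $o(n^{-1/2})$.

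## 1 Introduction

Protein contact maps, interaction networks and citation networks are labeled graphs $G=(V,E,\ell)$. Two of them may be related through their edges, their labels, or both. Papagiannis et al. [10] ask for a test that reports dependence only when both kinds are present. Their test takes an alignment as input and thresholds a structure-weighted mutual information $I(\hat Q)$.

Their error bounds treat the alignment as fixed. In applications it comes from the data: proteins, for instance, are aligned by sequence or by shape. An aligner that reads only the labels cannot create edge correlation between independent graphs, so one might hope that demanding both signals protects the test at no cost. We show that there is a polynomial cost. By choosing which nodes to misalign, an aligner can exchange real dependence of one kind for apparent dependence of the other.

**Contributions.** We use the synthetic model of [10] with a common, fixed and known edge density and a fixed alphabet size $k$. Let $\rho$ be the edge correlation and $r$ the label correlation, with $r$ bounded away from $1$. Let $\gamma$ be the accuracy of the alignment under the alternative.

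1. If the aligner may see the edges, no test is consistent when $n\rho^2=o(\min\{1/r,\ln n\})$. For $\gamma=1$ and $r\sqrt n\to\infty$, this order is optimal when $r$ is fixed or $r=O(1/\ln n)$, and within a factor $O(\ln\ln n)$ otherwise (Theorem 3.2).
2. If the aligner may see the labels and $\gamma=1$, a consistent test exists exactly when $r\sqrt n\min\{1,n\rho^2\}\to\infty$. For every $\gamma$, when $r\to0$ and $n\rho^2\to0$, we determine the optimal power, including its constant (Theorem 3.3).

The lower bounds apply to all tests, hence to every threshold and weight function for $I(\hat Q)$. They use worst-case aligners that know the true correspondence, and make no claim about a particular matching heuristic.

**Prior Literature.** For unlabeled graphs with a known correspondence, the critical correlation is $1/n$; see Song, Priebe and Tang [13]. Wu, Xu and Yu [14] treat an unknown correspondence, where the Gaussian threshold is $\rho^2=4\ln n/n$. Huang, Tian and Yang [7] study alignment recovery with node features. Fishkind et al. [5] examine the spurious agreement produced by graph matching. Saxena and Lyzinski [12] study the power that two-sample tests lose to shuffled nodes, and Auerbach et al. [2] give post-selection inference for network structure. To our knowledge, none of these considers a null in which one kind of dependence is real and the other is produced by the aligner.

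The closest technical antecedent is the degree variance test of Arias-Castro and Verzelen [1] for a dense subgraph in a graph of unknown density. Our exponent $3/4$ comes from a reduction to a problem of that type. We also use the edge-orbit calculation of [14], the broken-sample identity of Bai and Hsing [3, 9], a spiked-matrix second moment as in [11], and the idea from small subgraph conditioning that a saturated second moment identifies a likelihood ratio [8]. The critical accuracy is a domination bound of the kind used for contaminated samples [6].

## 2 Problem Formulation

Fix $p\in(0,1)$ and $k\ge2$, and let $V=\{1,\dots,n\}$. Other parameters may depend on $n$. We write $c,C$ for positive constants and "whp" for "with probability tending to one".

In the model $\mathcal F(\rho,r)$, the graph $G\sim\mathcal G(n,p)$ has independent uniform labels, and $\sigma$ is a hidden uniform permutation of $V$. Independently for each pair $e$, the entry $\mathbf A^H_{\sigma e}$ copies $\mathbf A^G_e$ with probability $\rho$ and is otherwise a fresh Bernoulli($p$) variable. Likewise $\ell_H(\sigma u)$ copies $\ell_G(u)$ with probability $r$ and is otherwise uniform. A true label pair thus has law
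$$P_r(i,j)=\frac{1-r}{k^2}+\frac rk\mathbf 1_{i=j}.$$

An *aligner* is a randomized rule that outputs a permutation $\pi$. It is

- *blind* if its input is $\sigma$;
- *structure-informed* if its input is $(\sigma,\mathbf A^G,\mathbf A^H)$;
- *label-informed* if its input is $(\sigma,\ell_G,\ell_H)$.

Access to $\sigma$ represents outside knowledge of the correspondence. A test sees the two labeled graphs and $\pi$.

For a class of aligners, the *null hypothesis* consists of all models $\mathcal F(\rho',r')$ with $\rho'r'=0$, combined with any aligner in the class. The *alternative* $\mathbb P_1$ is $\mathcal F(\rho,r)$ with the following blind aligner. Each node enters a set $D_0$ independently with probability $1-\gamma$, and $\sigma^{-1}\pi$ is a uniform permutation of $D_0$.

The alternative is *detectable* if some sequence of tests has worst-case type I error and type II error both tending to zero. We write $\beta_n(\alpha)$ for the supremum of the power of tests of level $\alpha\in(0,1)$.

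### 2.1 Basic Results

Put $\tau=\sigma^{-1}\pi$, $X_u=\ell_G(u)$, $Y_u=\ell_H(\pi u)$, and
$$a_e=\frac{\mathbf A^G_e-p}{\sqrt{p(1-p)}},\qquad b_e=\frac{\mathbf A^H_{\pi e}-p}{\sqrt{p(1-p)}}.$$
The true pairs are $(X_{\tau u},Y_u)$ and $(a_{\tau e},b_e)$. The data of $H$ read along $\sigma$ are $\tilde Y_u=Y_{\tau^{-1}u}$ and $\tilde b_e=b_{\tau^{-1}e}$. An edge pair with correlation $t$ has density $1+tab$ relative to an independent pair.

We construct laws by specifying $(X,Y,a,b,\tau)$, taking $\pi$ independent and uniform, and setting $\sigma=\pi\tau^{-1}$. Then $\sigma$ is also uniform and independent of $(X,Y,a,b,\tau)$.

Our lower bounds exhibit a law $\mathbb J$ that is contiguous both to $\mathbb P_1$ and to a null law. A consistent test would then both accept and reject whp under $\mathbb J$, which is impossible. Contiguity follows from a bounded $\chi^2$-divergence and survives changes of $o(1)$ in total variation.

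Let $\bar P_r^m$ be the law of $m$ independent $P_r$ pairs after their second coordinates are uniformly shuffled. The following is [9, Theorem 1], due to [3], for the singular values $1,r,\dots,r$ of $P_r$.

**Lemma 2.1.** *The quantity $1+\chi^2(\bar P_r^m\Vert P_0^m)$ is the coefficient of $z^m$ in $(1-z)^{-1}(1-r^2z)^{-(k-1)}$. In particular, it is at most $(1-r^2)^{-(k-1)}$.*

Let $D\subseteq V$ be split into at most $k$ classes. A random permutation $\tau$ of $D$, extended by the identity, is *spread on $D$* if $g\tau$ has the law of $\tau$ for every class-preserving permutation $g$ of $D$. Weak correlation along a spread permutation cannot be seen.

**Lemma 2.2.** *Let $\tau$ be spread on $D$ and independent of $a$. Given $(a,\tau)$, let the two-valued variables $b_e$ be independent with means $h_ea_e+h'_ea_{\tau e}$. Here the $h_e,h'_e$ are deterministic, $|h_e|,|h'_e|\le\delta$, and $h'_e=0$ if $e\cap D=\emptyset$. If $|V\setminus D|\delta^2\to0$ and $n\delta^2=o(\ln n)$, then setting all $h'_e$ to zero changes the law of $(a,b)$ by $o(1)$ in total variation.*

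Let $\mathbb Q[t]$ be the law of independent pairs $(a_{uv},b_{uv})$ with correlations $t_{uv}$, averaged over $t$ if $t$ is random.

**Lemma 2.3.** *Let $\varepsilon_u$ be independent Bernoulli($q$) variables.*

*(i) Suppose that $q\ge1/(2k)$, $n\rho^2\to0$ and $(1/q-1)\rho^2n^{3/2}/\sqrt2\to\lambda<\infty$. Then, on any set of at most $n$ nodes,*
$$1+\chi^2\big(\mathbb Q[\rho\varepsilon_u\varepsilon_v/q^2]\,\big\Vert\,\mathbb Q[\rho]\big)\le e^{\lambda^2}+o(1).$$

*(ii) Suppose that $\limsup q<1$, $qn\to\infty$ and $qn\rho^2\to0$. With $x_u=(\varepsilon_u-q)/(1-q)$, the total variation distance between $\mathbb Q[\rho x_ux_v]$ and $\mathbb Q[0]$ tends to zero.*

Both proofs are in the Appendix.

### 2.2 A Dispersion Statistic

Let $W=\{u:X_u=Y_u\}$ and $Z_e=a_eb_e$. For $K\subseteq V$ define
$$R_u=\sum_{v\ne u}Z_{uv},\qquad T_K=\sum_{u\in K}R_u,\qquad U=\sum_u\Big(R_u^2-\sum_{v\ne u}Z_{uv}^2\Big).$$
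Up to scaling and a degree correction, $R_u$ is the node weight $w_u$ of [10]. The distribution $\hat Q$ records sums of these weights, whereas $U$ records their squares. For a sequence $\omega\to\infty$ with $\omega=o(\sqrt n)$, set
$$\Delta=\frac1{\sqrt{2n^3}}\Big[\frac knT_WT_V-\Big(1+\frac\omega{\sqrt n}\Big)U\Big].$$

**Example 2.4.** Let $k=2$ and let the labels be independent, so that about half of the true pairs agree. An aligner keeps all agreeing pairs and $3/5$ of the others. It has then kept $4/5$ of the nodes, with agreement rate $5/8$, and it rematches the rest at the same rate. The labels now suggest $r=1/4$. If $\rho'=25\rho/16$, the average of the $Z_e$ suggests edge correlation $\rho$. However, one fifth of the $R_u$ have mean near zero. This extra dispersion is what $\Delta$ measures.

## 3 Main Results

Let $S$ be the set of fixed points of $\tau$, that is, the correctly aligned nodes, and let $s=|S|$. We begin with an expansion of $\Delta$, proved in the Appendix.

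**Proposition 3.1.** *Let $(\tau,X,Y)$ have any law. Given these variables, let the pairs $(a_{\tau e},b_e)$ be independent with correlation $\rho'\in[0,1]$. With $\mu=\rho'^2s^3/n^2$,*
$$\Delta=\frac\mu{\sqrt2}\Big[\sqrt n\Big(\frac{k|S\cap W|}n-1\Big)-(1+o_P(1))\,\omega\Big]+\mathcal N_n-d+O_P(\sqrt{\rho'})+o_P(1),\tag{1}$$
*where $\mathcal N_n\Rightarrow N(0,1)$ and $0\le d\le C\rho'^2\sqrt n$.*

### 3.1 Structural Independence

We first show that an aligner which sees the edges can make independent graphs look correlated while retaining a real label signal.

**Theorem 3.2.** *Consider structure-informed aligners, and assume $\limsup r<1$.*

*(a) If $n\rho^2=o(\min\{1/r,\ln n\})$, the alternative is not detectable, whatever $\gamma$ is. If also $r\to0$, then $\beta_n(\alpha)\to\alpha$.*

*(b) There is $C=C(p,k)$ such that the alternative is detectable if $\gamma=1$, $r\sqrt n\to\infty$ and $n\rho^2\ge C\min\{r^{-1}\ln(e/r),\ln n\}$.*

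*Proof.* (a) Adding blind mismatches to the output of an aligner does not change its class, so it suffices to treat $\gamma=1$. Pass to a subsequence on which $r$ converges. If the limit is positive, put $q=\sqrt r$. Otherwise choose $q$ with
$$\max\{r,1/n\}\ll q\ll1/\max\{1,n\rho^2\}.$$
In both cases $q$ satisfies the conditions of Lemma 2.3(ii). Also $r'=r/q$ is bounded away from $1$, and it tends to zero if $r$ does.

Define $\mathbb J$ as follows. Take $\varepsilon_u,x_u$ as in Lemma 2.3(ii), and write $x_{uv}=x_ux_v$ and $D=\{u:\varepsilon_u=0\}$. Let $\tau$ be a uniform permutation of $D$, and let the pairs $(X_{\tau u},Y_u)$ be independent with law $P_{r'}$. Draw $a$ independently. Then draw the $b_e$ independently with means
$$\rho a_e+\rho x_e\mathbf 1_{e\cap D\ne\emptyset}\,a_{\tau e}.\tag{2}$$

*Along $\sigma$, the graphs look independent.* We have $x_{\tau e}=x_e$, and $x_e=1$ when $e$ avoids $D$. Hence the mean of $\tilde b_e$ is
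$$\rho x_ea_e+\rho\mathbf 1_{e\cap D\ne\emptyset}\,a_{\tau^{-1}e}.$$
Since $|V\setminus D|\le2qn$ whp, Lemma 2.2, applied to $\tau^{-1}$ given $D$, removes the second term. Lemma 2.3(ii) removes the first. So the law of $(a,\tilde b)$ is within $o(1)$ of $\mathbb Q[0]$.

Moreover, $(X,\tilde Y)$ has law $P_{r'}^n$ and is independent of $(a,\tilde b,\tau)$. Consider the aligner that draws $\tau$ from its conditional law under $\mathbb J$ given $(a,\tilde b)$ and outputs $\sigma\tau$. It is structure-informed. Combined with $\mathcal F(0,r')$, it gives a null law within $o(1)$ of $\mathbb J$.

*Along $\pi$, the data look like the alternative.* Given $(D,X,Y)$, the law of $\tau$ is proportional to $\prod_uP_{r'}(X_{\tau u},Y_u)$. It is therefore spread on $D$, with classes given by $X$. Lemma 2.2 removes the second term of (2). After this change, $(a,b)$ has law $\mathbb Q[\rho]$ and is independent of the labels.

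Given $D$, the labels have law $P_{r'}^{V\setminus D}\otimes\bar P_{r'}^D$. Averaging $P_{r'}^{V\setminus D}\otimes P_0^D$ over $D$ gives exactly $P_r^n$. By joint convexity and Lemma 2.1, the $\chi^2$-divergence of the label law from $P_r^n$ is at most $(1-r'^2)^{-(k-1)}-1$. Thus $\mathbb J$ is contiguous to $\mathbb P_1$, and is within $o(1)$ of it if $r\to0$.

(b) Put $j=\lceil rn/3\rceil$ if the first term attains the minimum, and $j=n$ otherwise. Reject when
$$\frac{k|W|}n-1\ge\frac{(k-1)r}2\qquad\text{and}\qquad\min_{|K|=j}\sum_{e\subseteq K}Z_e\ge\frac\rho2\binom j2.$$
For these aligners $\tau$ is independent of $(X,\tilde Y)$. Given $\tau$, the indicators $\mathbf 1_{X_u=Y_u}$ have a dependency graph of degree at most two. Hence, at label correlation $r'$,
$$k|W|/n-1=(k-1)r's/n+O_P(n^{-1/2}).\tag{3}$$

Under $\mathbb P_1$ the first condition holds whp. By Hoeffding's inequality, the second fails with probability at most $\binom nje^{-c\rho^2j^2}$, which tends to zero if $C$ is large.

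Under a null with $r'=0$, the first condition fails whp. Now let $\rho'=0$. If $j=n$, a union bound over all alignments shows that the second condition has probability at most $n!\,e^{-c\rho^2n^2}\to0$. Otherwise, by (3), the first condition forces $s\ge j$ outside an event of probability $o(1)$. Rejection then requires a $j$-set $K\subseteq S$ with $\sum_{e\subseteq K}a_e\tilde b_e\ge\frac\rho2\binom j2$. This has probability at most $\binom nje^{-c\rho^2j^2}\to0$. ∎

### 3.2 Label Independence

We next let the aligner see the labels. Define
$$\gamma^*=\frac1{1+(k-1)r},\qquad\Gamma=\Big(\frac\gamma{\gamma^*}-1\Big)_+,\qquad\lambda_n=\frac{\Gamma\rho^2n^{3/2}}{\sqrt2}.$$
The number $\gamma^*$ is the largest $t$ for which $tP_r\le P_0$ entrywise. Let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.3.** *Consider label-informed aligners, and assume $\limsup r<1$.*

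*(a) If $r\to0$ and $n\rho^2\to0$, then*
$$\beta_n(\alpha)=\Phi(\lambda_n-z_\alpha)+o(1).$$

*(b) The condition $\Gamma\sqrt n\min\{1,n\rho^2\}\to\infty$ is sufficient for detectability. It is necessary if $\gamma=1$ or $n\rho^2\to0$.*

*(c) The condition $\gamma r\rho\sqrt n\to\infty$ is also sufficient.*

*Proof.* **Step 1: tests based on $\Delta$.** Proposition 3.1 applies to every label-informed aligner. Consider any sequence of null laws. If $\rho'=0$, then $\mu=0$. If $r'=0$, then
$$|S\cap W|\le|\{u:X_u=\tilde Y_u\}|=n/k+O_P(\sqrt n),$$
so the bracket in (1) is negative whp. In either case,
$$\Delta\le\mathcal N_n+O_P(\sqrt{\rho'})+o_P(1).\tag{4}$$

Under $\mathbb P_1$ with $\Gamma>0$ we have $\gamma>1/k$. The set $S$ consists of $V\setminus D_0$ and $O_P(1)$ further nodes, so
$$\mu=(1+o_P(1))\gamma^3n\rho^2,\qquad\sqrt n\big(k|S\cap W|/n-1\big)=\Gamma\sqrt n+O_P(1).\tag{5}$$
Under the condition in (b), choose $\omega=o(\Gamma\sqrt n)$. Then $\lambda_n\to\infty$ and $\Delta=(1+o_P(1))\gamma^3\lambda_n$. By (4), the test $\Delta>\gamma^3\lambda_n/2$ is consistent.

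For (a), pass to a subsequence on which $\lambda_n\to\lambda\in[0,\infty]$, and choose $\omega$ with $\omega n\rho^2\to0$. If $\lambda=0$, the trivial test has the claimed power. If $\lambda>0$, then $\gamma\to1$, and (1) and (5) give
$$\Delta=(1+o_P(1))\lambda_n+\mathcal N_n+o_P(1)\quad\text{under }\mathbb P_1.\tag{6}$$

Let $\Lambda=\max_\kappa\sum_ea_{\kappa e}b_e$, where $\kappa$ ranges over all permutations. It does not depend on the alignment. Reject when $\Delta>z_\alpha$ and $\Lambda\le n^{7/4}$.

For nulls with $\rho'\ge n^{-1/5}$, we have $\Lambda\ge\rho'\binom n2-O_P(n)>n^{7/4}$ whp. For the other nulls, (4) gives level at most $\alpha+o(1)$. Under $\mathbb P_1$, each sum $\sum_ea_{\kappa e}\tilde b_e$ has mean $o(n^{3/2})$. McDiarmid's inequality then gives $\mathbb P_1(\Lambda>n^{7/4})\le n!\,e^{-cn^{3/2}}\to0$. So the power tends to $\Phi(\lambda-z_\alpha)$, and randomization reduces the level to $\alpha$ at a cost of $o(1)$.

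**Step 2: proof of (c).** Put $B_{uv}=k\mathbf 1_{X_u=Y_v}-1$ and
$$\Theta=\sum_w\sum_{u,v\ne w}B_{uv}\,a_{uw}b_{vw}.$$
Given $(\tau,X,Y)$, this is a bilinear form in the independent centered pairs $(a_{\tau e},b_e)$, with $O(n^3)$ nonzero bounded coefficients. Its variance is therefore $O(n^3)$.

A term has nonzero mean only if $(\tau w,\tau v)=(w,u)$ or $(\tau v,\tau w)=(w,u)$. There are at most $n$ terms of the second kind. Hence
$$\Theta=\rho's\sum_vB_{\tau v,v}+O_P(n^{3/2}).$$
The sum runs over the true label pairs and equals $(k-1)r'n+O_P(\sqrt n)$. Thus $\Theta=O_P(n^{3/2})$ under every null. Under $\mathbb P_1$, we have $\Theta=(1+o_P(1))(k-1)\gamma r\rho n^2\gg n^{3/2}$.

**Step 3: a least favorable null.** Suppose that $n\rho^2\to0$ and $\lambda_n\to\lambda<\infty$. Choose $\omega$ with $\omega n\rho^2\to0$, and put
$$\gamma'=\min\{\gamma,\gamma^*(1-\omega/\sqrt n)\},\qquad q=\gamma'/\gamma,\qquad\rho'=\rho/q^2,$$
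with $q=1$ if $\gamma=0$. Then $q\ge1/(2k)$ for large $n$, and $1/q-1=\Gamma+O(\omega/\sqrt n)$. So Lemma 2.3(i) applies with this $\lambda$.

The *table* of a permutation $\kappa$ is the $k\times k$ array of counts of the pairs $(X_{\kappa u},Y_u)$. Define $\mathbb J$ as follows.

1. Draw $(D_0,X,Y)$ as under $\mathbb P_1$.
2. Form $D$ by adding each other node to $D_0$ independently with probability $1-q$.
3. Draw an independent uniform permutation $\kappa$ of $V$. Choose $\tau$ uniformly among the permutations that fix every node outside $D$ and have the same table as $\kappa$. If there is none, put $\tau=\kappa$.
4. Draw the pairs $(a_{\tau e},b_e)$ independently with correlation $\rho'$.

The choice in item 3 is possible whp. Indeed, each cell of the table of $\kappa$ is $n/k^2+O_P(\sqrt n)$. The pairs $(X_u,Y_u)$ with $u\notin D$ contribute to that cell a binomial count of mean at most $(n-\omega\sqrt n)/k^2$. The difference of the two tables is therefore nonnegative whp. Its margins are the label counts on $D$, so some permutation of $D$ realizes it.

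The construction is invariant under renaming nodes, so the pairs $(X_u,\tilde Y_u)$ are exchangeable. Their table is that of $\kappa$. Their law is therefore exactly $\bar P_r^n$.

Consider the aligner that draws $\tau$ from its conditional law under $\mathbb J$ given $(X,\tilde Y)$ and outputs $\sigma\tau$. It is label-informed. Combined with $\mathcal F(\rho',0)$, it gives a null law $\mathbb P_0$ that differs from $\mathbb J$ only in the marginal law of $(X,\tilde Y)$. By Lemma 2.1,
$$\chi^2(\mathbb J\Vert\mathbb P_0)\le(1-r^2)^{-(k-1)}-1.\tag{7}$$

**Step 4: comparison with the alternative.** Under $\mathbb P_1$, given $(D_0,X,Y)$, the permutation $\tau$ is spread on $D_0$. Under $\mathbb J$, given $(D_0,D,X,Y,\kappa)$ for which item 3 succeeds, it is spread on $D$. In both cases the classes are given by $X$.

By Lemma 2.2, at a cost of $o(1)$ we may remove all correlation from the pairs meeting $D_0$ and $D$, respectively. Denote the resulting laws of $(D_0,X,Y,a,b)$ by $\mathbb P_1'$ and $\mathbb J'$. They differ only on the pairs inside $V\setminus D_0$, where they are the two laws of Lemma 2.3(i). Thus $L=d\mathbb J'/d\mathbb P_1'$ satisfies
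$$\mathbb E_{\mathbb P_1'}L^2\le e^{\lambda^2}+o(1).\tag{8}$$
By (7) and (8), the observed data under $\mathbb J$ are contiguous to both $\mathbb P_0$ and $\mathbb P_1$. Passing to subsequences, this proves necessity in (b) when $n\rho^2\to0$.

If $\gamma=1$, then $\Gamma=(k-1)r$. If the condition in (b) fails, there is a subsequence on which either the preceding case applies or $r\sqrt n$ is bounded. In the latter case, compare $\mathbb P_1$ with the null $\mathcal F(\rho,0)$ and $\pi=\sigma$. The $\chi^2$-divergence is $(1+(k-1)r^2)^n-1=O(1)$. This completes (b).

**Step 5: the exact power.** Now let $r\to0$, so that (7) tends to zero. It remains to bound the power from above when $\lambda<\infty$. For $\lambda=0$, the bound follows from (8).

Let $\lambda>0$, so that $\gamma'=\gamma^*(1-\omega/\sqrt n)$. Under $\mathbb J$, the count $|S\cap W|$ lies between $|W\setminus D|$ and the trace of the table of $\kappa$. Both are $n/k+O_P(\omega\sqrt n)$. Since $\mu\omega\to0$, (1) gives $\Delta\Rightarrow N(0,1)$. With (6), it follows that $\lambda-\Delta$ tends to $N(0,1)$ under $\mathbb P_1'$ and to $N(\lambda,1)$ under $\mathbb J'$.

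Put $\psi(t)=e^{\lambda t-\lambda^2/2}$ and $\psi_M=\min\{\psi,M\}$, and let $\mathcal N$ be standard normal. Expanding the square and using (8) gives
$$\limsup_n\mathbb E_{\mathbb P_1'}\big(L-\psi_M(\lambda-\Delta)\big)^2\le\mathbb E\big(\psi(\mathcal N)-\psi_M(\mathcal N)\big)^2.$$
The right side tends to zero as $M\to\infty$. Hence $L\Rightarrow\psi(\mathcal N)$ under $\mathbb P_1'$.

A test $\phi$ of level $\alpha$ has $\mathbb E_{\mathbb J'}\phi\le\alpha+o(1)$. With $t=1/\psi(\lambda-z_\alpha)$, its power is at most
$$t\alpha+\mathbb E_{\mathbb P_1'}(1-tL)_++o(1)\ \longrightarrow\ t\alpha+\big[\Phi(\lambda-z_\alpha)-t\alpha\big]=\Phi(\lambda-z_\alpha).\qquad∎$$

Call $\rho_c$ *critical* if the alternative is detectable when $\rho/\rho_c\to\infty$ and not detectable when $\rho/\rho_c\to0$.

**Corollary 3.4.** *For fixed $r\in(0,1)$ and fixed $\gamma$, the critical edge correlations are as follows.*

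| Aligner | Accuracy | $\rho_c$ |
|---|---|---|
| blind | $\gamma>0$ | $n^{-1}$ |
| label-informed | $\gamma>\gamma^*$ | $n^{-3/4}$ |
| label-informed | $0<\gamma\le\gamma^*$ | $n^{-1/2}$ |
| structure-informed | $\gamma=1$ | $n^{-1/2}$ |

*Proof.* The last three rows follow from Theorems 3.2 and 3.3. The first is the classical benchmark. For it, require both $|W|$ and $T_V$ to be large, using (3) and $T_V=\rho's^2+O_P(n)$ (Appendix C). Conversely, the $\chi^2$-divergence of $\mathcal F(\rho,r)$ from $\mathcal F(0,r)$ is at most $(1+\rho^2)^{\binom n2}-1$. ∎

**Remark 1.** For $\gamma=1$ and $n\rho^2\to0$, the label-informed boundary is $r\rho^2\asymp n^{-3/2}$. It couples the two signals, because the edges must show that the labels were not selected. For example, take $r=n^{-1/4}$ and $\rho=n^{-2/3}$. Each signal is far above its classical threshold. Yet no test that is valid against label-informed aligners has asymptotic power above its level.

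### 3.3 Practical Threshold Computation and Time Complexity

The statistic $\Delta$ costs $O(n^2)$ time, as does $I(\hat Q)$. The same holds for $\Theta$, after grouping each adjacency row by label. The consistent tests in Theorem 3.3(b) and (c) therefore run in quadratic time.

With $\omega=\ln n$, the rule $\Delta>z_\alpha$ needs no knowledge of $\rho$, $r$ or $\gamma$. By (4), it has asymptotic level at most $\alpha$ along all nulls with $\rho'\to0$. By (6), it attains the power in Theorem 3.3(a) when $\Gamma>0$, $r\to0$ and $n\rho^2\ln n\to0$.

The check on $\Lambda$ serves only to extend this level to nulls with large $\rho'$. We have no polynomial-time implementation of that check, or of the minimum over sets in Theorem 3.2(b).

## 4 Conclusion

In dense correlated Erdős–Rényi graphs, the sensitivity of a valid test for concurrent dependence depends polynomially on what the aligner was allowed to see. For label-informed aligners, with $r\to0$ and $n\rho^2\to0$, the dispersion of the node weights yields the optimal power. It remains open to close the $O(\ln\ln n)$ gap in Theorem 3.2, to extend its upper bound to $\gamma<1$, and to treat sparse graphs.

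## A Proof of Lemma 2.2

A two-valued law is determined by its mean, and $\delta\to0$. We may therefore generate $b_e$ by tossing a fair coin, using mean $2h'_ea_{\tau e}$ on heads and $2h_ea_e$ on tails. Reveal the coins. The tails entries arise from $a$ in the same way under both laws, so the likelihood ratio is
$$\mathbb E_\tau\prod_{e\text{ heads}}(1+2h'_ea_{\tau e}b_e).$$

Let $\tau'$ be an independent copy of $\tau$, and put $\kappa=\tau\tau'^{-1}$ and $t=4\delta^2$. The second moment of the likelihood ratio is
$$\mathbb E\prod_{e\text{ heads}}\big(1+4(h'_e)^2a_{\tau e}a_{\tau'e}\big).$$
Expand the product and average over $a$. A set $F$ of pairs contributes only if all its pairs meet $D$ and $\tau F=\tau'F$, and it then contributes at most $t^{|F|}$. So the second moment is at most $\mathbb E\exp(\sum_Ot^{|O|})$, where $O$ ranges over the orbits of $\kappa$ on pairs meeting $D$.

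Let $N$ count the nodes of $D$ fixed by $\kappa^2$, and let $n_0=|V\setminus D|$. At most $N(n_0+N)$ pairs meeting $D$ have both ends fixed by $\kappa^2$. At most $n$ pairs have their ends exchanged by $\kappa^2$, and these lie in orbits of length two. All other orbits have length at least three. Thus
$$\sum_Ot^{|O|}\le tN(n_0+N)+nt^2+n^2t^3\le\epsilon_nN\ln(N+2)+o(1)$$
for a deterministic $\epsilon_n\to0$. The last step uses the hypotheses and the monotonicity of $j/\ln(j+2)$.

It remains to bound the tail of $N$. The permutation $\kappa$ is itself spread. Take $j$ distinct nodes of $D$, of which $j_i$ lie in the $i$th class, of size $m_i$. The probability that $\kappa$ permutes them in a prescribed way is at most $\prod_i(m_i-j_i)!/m_i!$. Summing over ordered $j$-tuples gives at most $k^j$.

Hence the probability of at least $i$ fixed points in $D$, and that of at least $i$ two-cycles, are each at most $k^{2i}/i!$. Taking $i=\lceil j/3\rceil$ gives $\mathbb P(N\ge j)\le Ce^{-(j\ln j)/4}$. By dominated convergence the second moment tends to $1$, uniformly in the coins. ∎

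## B Proof of Lemma 2.3

For a deterministic $t_0\to0$, a random array $t$ and an independent copy $t'$, the density $1+tab$ gives
$$1+\chi^2(\mathbb Q[t]\Vert\mathbb Q[t_0])=\mathbb E\prod_e\big(1+\eta(t_e-t_0)(t'_e-t_0)\big)\le\mathbb E\exp\Big(\eta\sum_e(t_e-t_0)(t'_e-t_0)\Big).\tag{9}$$
Here $\eta=\mathbb E[a^2b^2/(1+t_0ab)]=1+o(1)$, computed for an independent pair.

(i) Let there be $n_0\le n$ nodes, and take $t_0=\rho$. Put $y_u=\varepsilon_u/q-1$ and $z_u=y_uy'_u$. These variables are bounded and centered, and $\mathbb Ez_u^2=(1/q-1)^2$. Since $t_{uv}-\rho=\rho(y_u+y_v+y_uy_v)$, the sum in (9) equals
$$\rho^2(n_0-1)\sum_uz_u+\rho^2E,\qquad|E|\le C\Big[n+\Big(\sum y_u\Big)^2+\Big(\sum y'_u\Big)^2+\Big(\sum z_u\Big)^2\Big].$$
The three sums are sub-Gaussian with variance proxy $O(n)$. As $n\rho^2\to0$, we get $\mathbb Ee^{M\rho^2|E|}\to1$ for each fixed $M$.

For $\theta\to0$, we have $\ln\mathbb Ee^{\theta z_u}\le(1+o(1))\theta^2(1/q-1)^2/2$. Apply Hölder's inequality with a fixed exponent $h>1$ on the main term. It bounds (9) by $e^{h\lambda^2}+o(1)$. Now let $h\downarrow1$.

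(ii) Take $t_0=0$, and condition both copies on $\sum_u\varepsilon_u\le2qn$, which holds whp. Then $\sum x_u^2\le Cqn$, so $|\langle x,x'\rangle|\le Cqn$.

Before conditioning, the products $x_ux'_u$ are independent, bounded and centered, with variance $O(q)$. For $0\le t\le Cqn$, Bernstein's inequality gives
$$\mathbb P(|\langle x,x'\rangle|>t)\le2e^{-ct^2/(qn)}.$$
So $\langle x,x'\rangle/\sqrt{qn}$ is uniformly sub-Gaussian under the conditioned law. Since $qn\rho^2\to0$, (9) is at most $\mathbb E\exp(\rho^2\langle x,x'\rangle^2/2)\to1$. ∎

## C Proof of Proposition 3.1

Condition on $(\tau,X,Y)$, and put $m=\rho'^2s^3$. Write $b_e=\zeta_ea_{\tau e}+(1-\zeta_e)b^0_e$, where the $\zeta_e$ are independent Bernoulli($\rho'$) variables and $b^0$ is an independent copy of $a$. Put
$$\nu_e=\mathbb EZ_e=\rho'\mathbf 1_{\tau e=e},\qquad\xi_e=Z_e-\nu_e,\qquad Z^0_e=a_eb^0_e.$$
The pairs fixed by $\tau$ are those inside $S$ and the two-cycles of $\tau$. Call $e$ and $f$ *related* if $f\in\{\tau^{-1}e,e,\tau e\}$. This is a dependency graph for the variables $(\xi_e,Z^0_e)$.

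*The linear statistics.* The dependency graph has bounded degree, so $T_K=\rho's|S\cap K|+O_{L^2}(n)$ for $K=V$ and $K=W$. Since $\rho's^2\le\sqrt{mn}$,
$$\frac knT_WT_V=m\,\frac{k|S\cap W|}n+O_{L^1}(\sqrt{mn}+n).\tag{10}$$

*The quadratic statistic.* Let $\mathcal U(x,y)=\sum x_ey_f$, summed over ordered pairs $(e,f)$ that share exactly one node. Then
$$U=\mathcal U(\nu,\nu)+2\,\mathcal U(\nu,\xi)+\mathcal U(Z^0,Z^0)+\mathcal U(\xi+Z^0,\xi-Z^0).$$

The first term is $\rho'^2s(s-1)(s-2)=m+O(\sqrt{mn})$.

In the second term, the coefficient of $\xi_f$ is at most $C\rho'(s\mathbf 1_{f\cap S\ne\emptyset}+1)$. Its second moment is therefore $O(mn+n^2)$.

For the third term we use de Jong's theorem [4]. It states that a standardized quadratic form in i.i.d. bounded centered variables is asymptotically normal if its symmetric, zero-diagonal matrix $M$ satisfies $\Vert M\Vert_{\rm op}/\Vert M\Vert_F\to0$. Here $\Vert M\Vert_{\rm op}=2(n-2)$ and $\Vert M\Vert_F^2=n(n-1)(n-2)$, and the variance is $2\Vert M\Vert_F^2$. Hence
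$$\mathcal N_n:=-\mathcal U(Z^0,Z^0)/\sqrt{2n^3}\Rightarrow N(0,1).$$

The fourth term has mean $d_0=\mathbb E\,\mathcal U(\xi,\xi)$. For $e\ne f$,
$$\mathbb E[Z_eZ_f]=\rho'^2\,\mathbb E[a_ea_fa_{\tau e}a_{\tau f}]=\rho'^2\mathbf 1_{\{\tau e,\tau f\}=\{e,f\}}.$$
So $\mathbb E[\xi_e\xi_f]$ is $\rho'^2$ if $\tau$ exchanges $e$ and $f$, and is zero otherwise. Thus $0\le d_0\le\rho'^2n^2$.

To bound the variance of the fourth term, put $x=\xi+Z^0$ and $y=\xi-Z^0$. These are bounded and centered, and $\mathbb E|y_f|\le C\rho'$. Each covariance $\operatorname{Cov}(x_ey_f,x_{e'}y_{f'})$ is therefore $O(\rho')$. It vanishes if one of the four indices is unrelated to the other three, or if no relation joins $\{e,f\}$ to $\{e',f'\}$. In all remaining cases, $(e,f)$ determines $(e',f')$ up to $O(1)$ choices. The variance is thus $O(\rho'n^3)$.

Altogether,
$$U=m+d_0-\sqrt{2n^3}\,\mathcal N_n+O_{L^1}\big(\sqrt{mn}+n+\sqrt{\rho'}\,n^{3/2}\big).\tag{11}$$
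Substitute (10) and (11) into the definition of $\Delta$, and put $d=(1+\omega/\sqrt n)d_0/\sqrt{2n^3}$. The error is $O_P(\sqrt\mu+n^{-1/2}+\sqrt{\rho'})$. Finally, $\sqrt\mu\le\omega^{-1/2}(1+\omega\mu)$, which gives (1). ∎
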